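\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ME}{\operatorname{ME}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Indirect multivariate Normal regression\\ without condition number bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indirect regression rests on the premise that a parsimonious inverse regression makes an unparsimonious forward regression estimable. We prove this premise for jointly Normal data. Suppose that the covariance matrix of $p$ predictors and $q$ responses lies in a known, rationally parameterized model with $m\geq p+q$ parameters, and that the largest eigenvalue of the responses' covariance matrix has a known bound. No other eigenvalue is restricted. For every sample size $n$, we construct an estimator of the forward coefficient matrix whose model error is, in probability, at most of order $m/n$ times a squared logarithm. A nonlinear predictor needs only one logarithm. The results cover sparse inverse regression with unknown sparsity patterns, where we give a lower bound that matches the predictor's rate in a range of settings with $p=q$. When $m$ is proportional to $q$, a number of cases polylogarithmic in $q$ makes the error per response vanish. The procedures are not designed to be computationally efficient.
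\end{abstract}

\section{Introduction}\label{sec:intro}
Consider predicting a response $Y\in\R^q$ from a predictor $X\in\R^p$. The data are $n$ independent copies of $(X',Y')'\sim N_{p+q}(\mu_*,\Sigma_*)$, where $\Sigma_*$ is positive definite with blocks $\Sigma_{*XX}$, $\Sigma_{*XY}$ and $\Sigma_{*YY}$. The forward regression has coefficient matrix $\beta_*=\Sigma_{*XX}^{-1}\Sigma_{*XY}$ and error covariance matrix $\Sigma_{*E}$. The predictive accuracy of an estimator $\hat\beta$ is measured by its model error,
\[
\ME(\hat\beta)=\|\Sigma_{*XX}^{1/2}(\hat\beta-\beta_*)\|_F^2 ,
\]
where $\|\cdot\|_F$ denotes the Frobenius norm. We write $\|\cdot\|$ for the spectral norm.

When $n<p$, forward regression methods usually assume that $\beta_*$ is sparse or small. \citet{mr15} proposed to put the assumptions on the inverse regression instead. If the regression of $X$ on $Y$ has coefficient matrix $\eta_*\in\R^{q\times p}$ and error covariance matrix $\Delta_*$, then
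\begin{equation}\label{indirect}
\beta_*=\Delta_*^{-1}\eta_*'\left(\Sigma_{*YY}^{-1}+\eta_*\Delta_*^{-1}\eta_*'\right)^{-1}.
\end{equation}
The matrices $\eta_*$, $\Delta_*^{-1}$ and $\Sigma_{*YY}^{-1}$ can all be sparse while $\beta_*$ is dense. One hopes that the cost of estimating $\beta_*$ is then set by the number $m$ of nonzero parameters on the right of \eqref{indirect}.

Their theory does not establish this. Their bound on $\|\hat\beta-\beta_*\|$ multiplies the errors of three plug-in estimators by powers of $\|\eta_*\|$ and $\|\Delta_*^{-1}\|$, and the usual bounds for those errors need further eigenvalue conditions. Such conditions exclude the cases of most interest. If $\Sigma_*^{-1}$ has a bounded condition number and boundedly many nonzero entries per row, then polynomial approximation of the inverse in \eqref{indirect}, as in \citet{dms84}, shows that $\beta_*$ is itself approximately sparse.

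We show that the parameter count controls the model error without these conditions. We keep only the two assumptions that \citet{mr15} make on $\Sigma_*$ in their bound: it is positive definite, and $\|\Sigma_{*YY}\|$ is bounded. Given that bound, model error $m/n$ is attainable up to logarithms that do not involve $\Sigma_*$. This holds at every sample size, and for every joint Normal model with a rational parameterization. The error per response is thus about $m/(nq)$, so each case is worth $q$ observations. This is useful when there are many responses, because $n$ can then be far smaller than $p$, $q$ and $m$.

\section{A class of parsimonious joint models}
\subsection{Class definition}\label{sec:class}
Let $N=p+q$. We say that a set $\cM$ of $N$ by $N$ covariance matrices is a \emph{model with $m$ parameters and degree $D$} if it consists of the positive definite values of at most $D^m$ maps
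\[
\theta\mapsto F(\theta)/f(\theta),\qquad \theta\in\R^m,\quad f(\theta)\neq0,
\]
where $f$ and the entries of the symmetric matrix $F$ are polynomials of degree at most $D$. The coefficients of the polynomials are arbitrary, and $\theta$ is unbounded. Allowing many maps accommodates unknown sparsity patterns. We require $m\geq N$, which can be arranged by adding unused parameters. Throughout,
\[
T=mDn .
\]
In our examples $D=O(N^2)$ and $m=O(N^2)$, so $\log T=O\{\log(Nn)\}$.

Our only assumption on the covariance matrix is that
\begin{equation}\label{assume}
\Sigma_*\in\cM\qquad\text{and}\qquad\|\Sigma_{*YY}\|\leq\sigma^2 ,
\end{equation}
where $\cM$ and $\sigma^2$ are known. The mean $\mu_*$ is unknown.

\subsection{Related work}
\citet{cfr13} studied indirect estimators for a univariate response with abundant signal. \citet{dfh15} motivated inverse regression by its small number of parameters, and \citet{dp20} used it to form prediction regions. For sparse precision matrices, \citet{rblz08} obtained a squared Frobenius norm error of order $m\log N/n$, assuming eigenvalues bounded above and below.

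Some results for Normal graphical models need no condition number bound. \citet{mvl20} and \citet{kkmm20} recover the graph when the nonzero partial correlations are bounded away from zero. For a known graph, \citet{dmr20} proved that the minimax total variation error has order $\min\{1,(m/n)^{1/2}\}$. This is the closest earlier parameter counting result that we know. It is informative only when $n>m$, whereas we are interested in $n$ near $m/q$, where consistency in total variation is impossible. The entropy bounds of \citet{yb99} do apply when $n<m$. They produce a mixture density rather than a coefficient matrix, and they need a finite cover, which our models do not have.

Our proofs borrow several ideas. Estimation by pairwise tests goes back to Le Cam and Birg\'e; see \citet{bbs17}. Letting the fit depend on the new predictor value is an idea of \citet{vovk01} and \citet{fw02}. \citet{klsu19} reduced a condition number in stages for private covariance estimation. The transport argument in Lemma \ref{lem:kl} is modeled on \citet{ce02} and \citet{serre18}, and it is applied to a Stein matrix in the sense of \citet{nps14}. The rotation of two Normal samples in Lemma \ref{lem:tangent} is a device of Maurey and Pisier \citep{pisier86}.

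\section{Finite sample analysis}\label{sec:main}
Our main result concerns estimation of $\beta_*$. Here and below, $C$ and $c$ denote positive universal constants, which may change between appearances.

\begin{thm}\label{thm:linear}
Let $\cM$ be a model with $m\geq p+q$ parameters and degree $D$. For every $n$ and $\sigma^2$ there is a randomized estimator $\hat\beta$ such that, whenever \eqref{assume} holds and $0<\delta<1$,
\[
\ME(\hat\beta)\leq \frac{C\sigma^2}{\delta}\,\frac{m\log^2T}{n}
\]
with probability at least $1-\delta-1/T$. If the condition number of $\Sigma_{*XX}$ is also known to be at most $T^a$, then there is an estimator for which this holds with $(1+a)\log T$ in place of $\log^2T$.
\end{thm}

The proof is in Appendix \ref{app:linear}. The difficulty is that a fitted covariance matrix can underestimate the variance of $X$ in a few unknown directions by an arbitrarily large factor, and one such direction can make the model error arbitrarily large. Discarding a direction of $X$ costs at most $\sigma^2$, so our task is to find a small subspace that contains these directions. Pairwise tests first give a fit that is correct within a factor of two, except in $O(m\log T/n)$ unknown directions. A new sample then lies near a semialgebraic set of low dimension. A tangent space to that set locates the exceptional directions, up to a variance ratio of $\exp(T^C)$. This bound is large, but it does not depend on $\Sigma_*$. Each of $O(\log T)$ further rounds replaces the bound by its square root, after which an entropy argument applies.

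If only predictions are needed, one logarithm can be removed without any condition number bound. For a prediction rule $\hat y(\cdot)$ and a new case $(X,Y)$, define the excess prediction error
\[
\mathcal{E}(\hat y)=\E\left\{\|\hat y(X)-\E(Y\mid X)\|^2\ \middle|\ \text{data}\right\}.
\]
When $\mu_*=0$ and $\hat y(x)=\hat\beta'x$, this is the model error.

\begin{thm}\label{thm:pred}
Let $\cM$ be a model with $m\geq p+q$ parameters and degree $D$. For every $n$ and $\sigma^2$ there is a prediction rule $\hat y$ such that, whenever \eqref{assume} holds,
\[
\E\,\mathcal{E}(\hat y)\leq C\sigma^2\,\frac{m\log T}{n}.
\]
\end{thm}

The proof is in Appendix \ref{app:pred}. Apart from centering and truncation, this rule applies \eqref{indirect} to a fitted member of $\cM$. It is nonlinear because the fit uses the new value of $X$.

The bound on $\Sigma_{*YY}$ in \eqref{assume} cannot be replaced by a bound on $\Sigma_{*E}$. To see this, take $q=1$, $\Sigma_{*XX}=I$, $\Sigma_{*E}=1$, and let $\beta_*\in\R^p$ be arbitrary. If $n<p$, the data say nothing about the component of $\beta_*$ orthogonal to the observed predictors, so no finite bound holds uniformly.

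Both theorems concern what is statistically possible. Our procedures search over all of $\cM$, and we make no claim about the lasso and graphical lasso plug-ins of \citet{mr15}. We do not know whether the second logarithm in Theorem \ref{thm:linear} is necessary.

\section{Example models in our class}
\subsection{Sparse inverse regression}\label{sec:sparse}
For $N\leq m\leq N(N+1)/2$, let $\cM_m$ be the set of covariance matrices for which $\eta$ and the upper triangles of $\Delta^{-1}$ and $\Sigma_{YY}^{-1}$, diagonals included, have at most $m$ nonzero entries in total. The positions and sizes of these entries are unrestricted. There are at most $N^{2m}$ patterns of $m$ positions. For each pattern,
\[
\Sigma^{-1}=\begin{pmatrix}\Delta^{-1}&-\Delta^{-1}\eta'\\-\eta\Delta^{-1}&\Sigma_{YY}^{-1}+\eta\Delta^{-1}\eta'\end{pmatrix}
\]
is cubic in the free entries. By Cramer's rule, $\cM_m$ is a model with $m$ parameters and degree $3N^2$.

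Suppose that $m=O(q)$ and $\sigma^2$ is fixed. Then Theorem \ref{thm:linear} makes the error per response vanish in probability when $n/\log^2q\to\infty$, and Theorem \ref{thm:pred} does so when $n/\log q\to\infty$. The following lower bound shows that the second requirement cannot be weakened.

\begin{prop}\label{prop:lower}
Let $p=q$, let $s$ divide $p$ with $p/s\geq1000$, and let $m=(s+2)p$. For every $n$ and every prediction rule $\hat y$, there is a $\Sigma_*\in\cM_m$ with $\Sigma_{*YY}=\Delta_*=I$ such that, when $\mu_*=0$,
\[
\mathcal{E}(\hat y)\geq c\min\left\{q,\ \frac{m\log(p/s)}{n}\right\}
\]
with probability at least $1/4$.
\end{prop}

The proof is in Appendix \ref{app:lower}. In this setting, suppose that $s\leq p^{1-\epsilon}$ and $n\leq p^{1/\epsilon}$ for a fixed $\epsilon>0$. The sample mean of the responses has expected excess error at most $2\sigma^2q$. Together with Theorem \ref{thm:pred} and Proposition \ref{prop:lower}, this shows that the minimax value of $\E\,\mathcal{E}(\hat y)$ under \eqref{assume} has exact order
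\[
\sigma^2\min\{q,\ m\log p/n\}.
\]
The lower bound already holds when $\Delta_*$ and $\Sigma_{*YY}$ are known identity matrices. So, in this range, unknown and arbitrarily ill-conditioned sparse precision matrices cost only a constant factor for a given $m$.

\subsection{A dense forward regression}
The model $\cM_m$ contains forward regressions that are far from sparse and far from low rank. Let $p=2^J$, and let $B_1,\ldots,B_J$ be $p$ by $p$ orthogonal matrices with two nonzero entries per row. Let $e,e_0,\ldots,e_J$ be independent $N_p(0,I)$ vectors. Define the response blocks and the predictor by
\[
Y_0=\epsilon e_0,\qquad Y_j=B_jY_{j-1}+\epsilon^2e_j\quad(0<j<J),\qquad Y_J=\epsilon^{-1}B_JY_{J-1}+\epsilon e_J,\qquad X=\epsilon^{-1}Y_0+e .
\]
This distribution is in $\cM_m$ with $m=O(p\log p)$. As $\epsilon\to0$, we have $\|\Sigma_{*YY}\|\to1$ and $\ME(0)\to p/2$, and the last block of $\beta_*$ tends to $(B_J\cdots B_1)'/2$. The product can be a normalized Hadamard matrix, whose entries all have the same magnitude and whose singular values are all equal. Bounds that involve $\|\eta_*\|=1/\epsilon$ diverge. Theorem \ref{thm:linear} gives $\ME(\hat\beta)=o_P(p)$ when $n/\log^3p\to\infty$, uniformly over all sufficiently small $\epsilon$ and without knowledge of the $B_j$ or their patterns.

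\subsection{Reduced rank components and unobserved responses}
We can add a matrix of rank at most $r_0$ to the sparse $\eta$ of Section \ref{sec:sparse}. Writing it as a product of two factors adds $r_0N$ parameters, and degree $5N^2$ suffices. Some responses of the inverse regression can also be unobserved, because a principal submatrix of $F(\theta)/f(\theta)$ has the same form. Theorems \ref{thm:linear} and \ref{thm:pred} apply in both cases. In the second, only the observed responses need to satisfy the bound in \eqref{assume}.

\appendix
\section{Appendix}
\subsection{Preliminaries}
Rescale $Y$ so that $\sigma=1$. Let $C_0$ be a large universal constant. If $n\leq C_0\log T$, then $\hat\beta=0$ and $\hat y=\bar Y$ satisfy the two theorems, because their errors are at most $q\leq m$ and, in expectation, $2q$. We therefore assume that $n>C_0\log T$. In particular, $T$ exceeds any required universal constant.

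Orthonormal contrasts of the cases give $n-1$ independent $N_N(0,\Sigma_*)$ vectors that are independent of the sample mean. From them we form four disjoint batches of size $k=\lfloor(n-1)/4\rfloor$. Note that $Nk\leq T$ and $ND\leq T$. For positive definite $d$ by $d$ matrices, write
\[
\KL(A,B)=\tfrac12\{\tr(B^{-1}A)-d-\log\det(B^{-1}A)\}
\]
for the Kullback--Leibler divergence between $N_d(0,A)$ and $N_d(0,B)$. We use the following published facts.

\begin{list}{}{}
\item[(F1)] A list of $s\geq m$ polynomials of degree at most $d$ in $m$ real variables takes at most $(8eds/m)^m$ sign vectors in $\{-,0,+\}^s$ \citep{warren68,gj95}.
\item[(F2)] Consider a first order formula over $\R$ with one free variable, at most three quantifier blocks, $v\geq2$ variables, and $s$ polynomials of degree at most $d\geq2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(sd)^{v^C}$, whatever the coefficients \citep{renegar92}. An isolated point of the set defined is a root of a nonzero polynomial in this formula, so there are at most $(sd)^{2v^C}$ isolated points.
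\item[(F3)] Taking closures or semialgebraic images does not increase the dimension of a semialgebraic set. A semialgebraic family with base of dimension $d_1$ and fibers of dimension at most $d_2$ has dimension at most $d_1+d_2$. A semialgebraic map defined almost everywhere is $C^1$ on an open set of full measure. A semialgebraic family of nonempty sets has a semialgebraic selection \citep{vdd98}.
\item[(F4)] Let $g$ and $\gamma$ be positive densities on $\R^d$ with finite second moments. There is a convex $\psi$ such that $\nabla\psi$ maps $g$ to $\gamma$, and $g=\gamma(\nabla\psi)\det\nabla^2\psi$ almost everywhere. Here $\nabla^2\psi$ is the absolutely continuous part of the distributional Hessian, whose singular part is positive semidefinite \citep{brenier91,mccann97}.
\end{list}

Choices from data-dependent semialgebraic sets are made with (F3), so they are measurable. If such a set is empty, we use an arbitrary default.

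Call a map $G$ from $\cM$ to the symmetric matrices of a fixed order $d\leq N$ \emph{tame} if, under each parameterization of $\cM$, its entries are ratios of polynomials in $\theta$ of degree at most $T^3$, with a common denominator that is nonzero whenever $\theta$ gives a member of $\cM$.

\begin{lem}\label{lem:cover}
Let $G$ be tame.

(a) For $0<\epsilon\leq1\leq R$, the values of $G$ with norm at most $R$ meet at most $(TR/\epsilon)^{Cm}$ cubes of the entrywise grid of side $\epsilon$.

(b) Let $\rho=C_1m\log T/k$, where $C_1$ is a large universal constant. Let $W=k^{-1}\sum_{i=1}^kz_iz_i'$, where the $z_i$ are independent $N_d(0,I)$. If $\|G\|\leq2$ on $\cM$, then with probability at least $1-T^{-4}$,
\[
|\tr\{(W-I)G(B)\}|\leq\|G(B)\|_F^2/8+\rho\qquad\text{for all }B\in\cM .
\]
\end{lem}

\begin{proof}
(a) The cube is determined by the sign of the denominator $f_0$ and the signs of $f_{ab}-j\epsilon f_0$, where $f_{ab}$ is a numerator and $|j|\leq R/\epsilon+1$. Apply (F1) to each of the at most $D^m$ parameterizations.

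(b) Take $\epsilon=T^{-8}$ and choose one value of $G$ in each cube that is met. For a fixed value, Bernstein's inequality for weighted sums of $\chi^2$ variables gives
\[
|\tr\{(W-I)G\}|\leq C\{\|G\|_F(u/k)^{1/2}+u/k\}\leq\|G\|_F^2/8+Cu/k
\]
with probability at least $1-2e^{-u}$. Take $u=Cm\log T$ and a union bound over the chosen values. By Markov's inequality, $\|W-I\|_F\leq T^4$ except with probability $2T^{-6}$. Two values in one cube differ by at most $T^{-7}$ in Frobenius norm, so passing between them changes each side of the inequality by at most $T^{-3}\leq1/k$.
\end{proof}

For positive definite $A$ and $B$, let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $A^{-1}B$ and define
\[
\Lambda(A,B)=\sum_{j=1}^N\left(\frac{1-\lambda_j}{1+\lambda_j}\right)^2 .
\]
This is symmetric in $A$ and $B$. At most $9\Lambda(A,B)$ of the $\lambda_j$ lie outside $[1/2,2]$.

\begin{lem}\label{lem:pilot}
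From the first batch one can construct a set $\cC\subset\{A\in\cM:\|A_{YY}\|\leq1\}$ such that, with probability at least $1-T^{-4}$, we have $\Sigma_*\in\cC$ and $\Lambda(\Sigma_*,A)\leq8\rho$ for all $A\in\cC$.
\end{lem}

\begin{proof}
Let $S$ be the second moment matrix of the batch, and define
\[
\tau(A,B)=\tr\{S(A+B)^{-1}(A-B)(A+B)^{-1}\}-\tfrac12\tr\{(A+B)^{-1}(A-B)\}.
\]
Then $\tau(A,B)=-\tau(B,A)$. Let $\cC$ consist of the $A\in\cM$ with $\|A_{YY}\|\leq1$ and $\tau(A,B)\geq-\rho$ for all $B\in\cM$.

Both $\tau$ and $\Lambda$ are invariant under linear changes of coordinates, so we analyze them in coordinates where $\Sigma_*=I$. Put $H=(I+B)^{-1}(I-B)$. Then $\|H\|\leq1$, $\|H\|_F^2=\Lambda(\Sigma_*,B)$ and $(I+B)^{-1}=(I+H)/2$. Hence
\[
\tau(\Sigma_*,B)=\tfrac12\|H\|_F^2+\tfrac12\tr\{(S-I)(H+H^2)\}.
\]
The map $B\mapsto H+H^2$ is tame by Cramer's rule, and $\|H+H^2\|_F\leq2\|H\|_F$. On the event of Lemma \ref{lem:cover}(b),
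\[
\tau(\Sigma_*,B)\geq\Lambda(\Sigma_*,B)/4-\rho\qquad\text{for all }B\in\cM .
\]
Thus $\Sigma_*\in\cC$. If $A\in\cC$, then $\tau(\Sigma_*,A)=-\tau(A,\Sigma_*)\leq\rho$, so $\Lambda(\Sigma_*,A)\leq8\rho$.
\end{proof}

From now on let $r=72\rho$. Then $m/k\leq r\leq Cm\log T/n$.

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}
The first lemma replaces an unbounded condition number by a bound that does not depend on $\Sigma_*$.

\begin{lem}\label{lem:tangent}
Let $L$ be a known $p$ by $p$ matrix, and suppose that $A_*=L\Sigma_{*XX}L'+I$ has at most $r$ eigenvalues greater than $T^3$. From $k$ independent $N_p(0,A_*)$ vectors one can construct a matrix $Q$, with at least $p-4r$ orthonormal columns, such that $\|Q'A_*Q\|\leq\exp(T^C)$ with probability at least $1-2T^{-4}$.
\end{lem}

\begin{proof}
For $A=L\Sigma_{XX}L'+I$ with $\Sigma\in\cM$, let $V(A)$ be the span of the eigenvectors of $A$ with eigenvalues greater than $T^3$. Let $\cS_0\subset\R^{p\times k}$ consist of zero and all matrices whose columns lie in a common $V(A)$ of dimension at most $r$. Let $\cS$ be its closure.

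A nonzero $s$ belongs to $\cS_0$ exactly when there are $\Sigma\in\cM$ and $P$ such that
\begin{gather*}
P=P'=P^2,\qquad \tr P\leq r,\qquad PA=AP,\qquad Ps=s,\\
P(A-T^3I)P+I-P\succ0,\qquad (I-P)(T^3I-A)(I-P)\succeq0 .
\end{gather*}
A matrix is positive semidefinite when it equals $RR'$ for some $R$, and positive definite when $R$ also has an inverse. So $\cS_0$ is defined by an existential formula with at most $T^C$ variables and $T^{m+C}$ polynomials of degree at most $T^C$. By (F3), $\dim\cS\leq m+rk$.

Almost every $z\in\R^{p\times k}$ has a unique nearest point $\phi(z)\in\cS$ in Frobenius norm, since this holds wherever the distance function is differentiable. By (F3), $\phi$ is $C^1$ on an open set $O$ of full measure. Its derivative $\partial\phi(z)$ has rank at most $m+rk$ there, because $\phi$ takes values in $\cS$. Put $h(z)=z-\phi(z)$, with entries $h_a(z)$ for $a=1,\ldots,pk$.

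Let $Z$ be the $p$ by $k$ data matrix. Projecting its columns onto $V(A_*)$ gives a point of $\cS$, so $\E\|h(Z)\|_F^2\leq pkT^3\leq T^4$. The event $\mathcal{G}=\{Z\in O,\ \|h(Z)\|_F\leq T^4\}$ therefore has probability at least $1-T^{-4}$.

We next bound the derivative of $h$ in the direction of an independent copy $\tilde Z$ of $Z$. Put $Z(t)=Z\cos t+\tilde Z\sin t$ for $|t|<\pi$. Fix $Z$, $\tilde Z$, $a$ and $y\in\R$, and consider the set
\[
\{t:\ Z(t)\text{ has a nearest point }s\in\cS\text{ with }(Z(t)-s)_a=y\}.
\]
In the variable $\tan(t/2)$, this set has a definition with quantifier blocks $\exists\forall\exists$. It states that there is an $s$ satisfying the equation, that every neighborhood of $s$ meets $\cS_0$, and that no point of $\cS_0$ is closer to $Z(t)$. By (F2), the set has at most $\nu=\exp(T^C)$ isolated points.

The function $g_a(t)=h_a\{Z(t)\}$ is $C^1$ on the open set where $Z(t)\in O$. Any $t$ there with $g_a(t)=y$ and $\dot g_a(t)\neq0$ is one of those isolated points. The change of variables formula gives
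\[
\int_{\{t:\,Z(t)\in O,\ |g_a(t)|\leq T^4\}}|\dot g_a(t)|\,dt
=\int_{-T^4}^{T^4}\#\{t:g_a(t)=y,\ \dot g_a(t)\neq0\}\,dy\leq2T^4\nu .
\]
For each $t$, the pair $(Z(t),\dot Z(t))$ has the distribution of $(Z,\tilde Z)$. Taking expectations,
\[
\E\left\{1_{\mathcal G}\,|\partial h_a(Z)\tilde Z|\right\}\leq T^4\nu/\pi .
\]
Given $Z$, the variable $\partial h_a(Z)\tilde Z$ is Normal with mean zero and some standard deviation $s_a$, so $\E(1_{\mathcal G}s_a)\leq T^4\nu$. There are at most $T$ entries. By Markov's inequality, $\sum_as_a\leq T^9\nu$ with probability at least $1-2T^{-4}$.

Let $\Pi$ be the orthogonal projection onto the range of $\partial\phi(Z)$, viewed as a $k$ by $k$ array of $p$ by $p$ blocks. Let $\bar\Pi$ be the average of its diagonal blocks. Then $0\preceq\bar\Pi\preceq I$ and $\tr\bar\Pi\leq(m+rk)/k\leq2r$. Since $(I-\Pi)\tilde Z=(I-\Pi)\partial h(Z)\tilde Z$,
\[
k\tr\{(I-\bar\Pi)A_*\}=\E\left\{\|(I-\Pi)\tilde Z\|_F^2\ \middle|\ Z\right\}\leq\sum_as_a^2 .
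\]
Let the columns of $Q$ be the eigenvectors of $\bar\Pi$ with eigenvalues at most $1/2$. At most $4r$ eigenvectors are omitted, and $I-\bar\Pi\succeq QQ'/2$. With the stated probability, $\tr(Q'A_*Q)\leq2T^{18}\nu^2$.
\end{proof}

The second lemma treats families whose condition number is bounded.

\begin{lem}\label{lem:kl}
Let $L$ be a known $d$ by $N$ matrix with $d\leq N$, let $\kappa\geq T$, and let $1\leq j\leq n$. Suppose that $A_*=L\Sigma_*L'+I\preceq\kappa I$. From $j$ independent $N_d(0,A_*)$ vectors one can construct a positive definite $\hat\Omega$ with
\[
\E\KL(A_*,\hat\Omega^{-1})\leq Cm\log\kappa/j .
\]
If a specified principal block of $A_*$ is known to be $\preceq2I$, we can require the corresponding block of $\hat\Omega$ to be $\succeq I/2$.
\end{lem}

\begin{proof}
First let $A$ have a prior distribution on $M$ matrices between $I$ and $\kappa I$. Given $A$, let $Z_1,Z_2,\ldots$ be independent $N_d(0,A)$. Define $\bar A_t=\E(A\mid Z_1,\ldots,Z_t)$ and
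\[
K_t=\E\KL(A,\bar A_t)=\tfrac12\E(\log\det\bar A_t-\log\det A).
\]
Let $I_t$ be the mutual information between $A$ and $Z_{t+1}$ given $Z_1,\ldots,Z_t$. We claim that
\begin{equation}\label{half}
K_{t+1}\leq(K_t+I_t)/2 .
\end{equation}
By conditioning, it suffices to take $t=0$. By a change of coordinates, we may then take $\bar A_0=I$. Let $g$ be the marginal density of $Z_1$ and $\gamma$ the $N_d(0,I)$ density, so that $K_0-I_0=\int g\log(g/\gamma)$. Take $\psi$ from (F4). Both $Z_1$ and $\nabla\psi(Z_1)$ have second moment matrix $I$, so
\[
\E\log\det\nabla^2\psi(Z_1)=\E\log g(Z_1)-\E\log\gamma\{\nabla\psi(Z_1)\}=K_0-I_0 .
\]
Integrate by parts against each Normal component of $g$ and drop the singular part of the Hessian. Smooth cutoffs justify this, because $\nabla\psi$ is square integrable under each component. We obtain
\[
\E\tr\{\bar A_1\nabla^2\psi(Z_1)\}=\E\tr\{A\nabla^2\psi(Z_1)\}\leq\E\{Z_1'\nabla\psi(Z_1)\}\leq d,
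\]
where the last step is the Cauchy--Schwarz inequality. For positive definite matrices, $\log\det(B_1B_2)\leq\tr(B_1B_2)-d$. It follows that $\E\log\det\bar A_1+K_0-I_0\leq0$. Since $\E\log\det\bar A_1=2(K_1-K_0)$, this proves \eqref{half}.

The $I_t$ are nonincreasing by exchangeability, and their sum is at most $\log M$. So $I_t\leq\log M/(t+1)$. Also $K_0\leq(d/2)\log\kappa$. Iterating \eqref{half} and using $i(j+1-i)\geq j$ for $1\leq i\leq j$,
\begin{equation}\label{bayes}
K_j\leq2^{-j}K_0+\sum_{i=1}^j\frac{2^{-i}\log M}{j+1-i}\leq\frac{d\log\kappa+2\log M}{j}.
\end{equation}

Let $\mathcal{K}$ be the convex set $\{\Omega:\kappa^{-1}I\preceq\Omega\preceq I\}$. If a block is specified, require it to be $\preceq2I$ in each of the $M$ matrices and $\succeq I/2$ in $\mathcal K$. Then $\bar A_j^{-1}\in\mathcal K$, because a principal block of an inverse dominates the inverse of that block. The loss $\KL(A,\Omega^{-1})$ is convex in $\Omega$, and \eqref{bayes} holds for every prior. By the minimax theorem for a finite parameter set, some $\mathcal K$-valued estimator has risk at most twice the right side of \eqref{bayes} at all $M$ matrices.

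Now use the grid of side $\kappa^{-8}$. In each cube containing a matrix that lies between $I$ and $\kappa I$ and satisfies the block condition, fix one such matrix in advance. Apply the preceding paragraph to the representatives of those cubes that contain some $L\Sigma L'+I\preceq\kappa I$ with $\Sigma\in\cM$. Lemma \ref{lem:cover}(a) gives $\log M\leq Cm\log\kappa$, and $d\leq m$.

The representative for $A_*$ is within $\kappa^{-7}$ of it in Frobenius norm. By Pinsker's inequality, their sampling distributions differ by at most $C\kappa^{-6}$ in total variation. On $\mathcal K$, their losses are at most $\kappa^2$ and differ by at most $\kappa^{-6}$. Their risks thus differ by at most $C\kappa^{-4}\leq C/j$, which proves the bound. The estimator depends on $L$ only through a subset of a fixed finite collection of cubes, determined semialgebraically, so it is also measurable in $L$.
\end{proof}

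\begin{proof}[Proof of Theorem \ref{thm:linear}]
We use one batch in each of four steps. Each step is analyzed conditionally on the earlier ones, assuming that they succeeded.

\emph{Step 1: standardization.} Choose $\Gamma\in\cC$ and put $L=T\,\Gamma_{XX}^{-1/2}$. In the remaining batches, replace $X$ by $U=LX+\xi$, where $\xi\sim N_p(0,I)$ is generated independently for each case. The covariance matrix of $U$ is $A_*=L\Sigma_{*XX}L'+I$. On the event of Lemma \ref{lem:pilot}, at most $r$ eigenvalues of $\Gamma^{-1}\Sigma_*$ lie outside $[1/2,2]$. By the Courant--Fischer theorem, the same holds for $\Gamma_{XX}^{-1}\Sigma_{*XX}$. Hence
\begin{equation}\label{outliers}
A_*\text{ has at most $r$ eigenvalues above }T^3,\qquad \tr A_*^{-1}\leq r+2p/T^2\leq2r .
\end{equation}

\emph{Step 2: a first bound.} Let $\ell=\lceil C\log T\rceil$ and $\kappa_i=T^{24\cdot2^{\ell-i}}$ for $0\leq i\leq\ell$, with $C$ so large that $\kappa_0$ exceeds the bound in Lemma \ref{lem:tangent}. That lemma gives $Q_0$ with $Q_0'A_*Q_0\preceq\kappa_0I$, except with probability $2T^{-4}$. It discards at most $4r$ dimensions.

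\emph{Step 3: repeated square roots.} Split the third batch into $\ell$ groups of size $\lfloor k/\ell\rfloor\geq k/(2\ell)$, which is possible because $C_0$ is large. Suppose that $Q_i$ has orthonormal columns and $A_i=Q_i'A_*Q_i\preceq\kappa_iI$. Apply Lemma \ref{lem:kl} to the vectors $Q_i'U$ in a new group. Write $\hat A_i=\hat\Omega^{-1}$ and $R_i=\KL(A_i,\hat A_i)$, so that
\[
\E R_i\leq Cm\ell\log\kappa_i/k .
\]
Let $Q_{i+1}=Q_iV_i$, where the columns of $V_i$ are the eigenvectors of $\hat A_i$ with eigenvalues at most $\kappa_i^{1/4}$. Let $d_i$ be the number of eigenvectors discarded. If no dimensions ever remain, we stop and take $\hat\beta=0$, for which \eqref{decomp} below still holds.

If $x_1,x_2,\ldots$ are the eigenvalues of $\hat A_i^{-1}A_i$, then $2R_i=\sum_a(x_a-1-\log x_a)$. Since $x-1-\log x\geq x/2-1$, we have $A_i\preceq(4R_i+2)\hat A_i$. Because $\kappa_i\geq T^{24}$, Markov's inequality gives $4R_i+2\leq\kappa_i^{1/4}$ except with probability $T^{-4}$. On that event,
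\[
Q_{i+1}'A_*Q_{i+1}\preceq\kappa_i^{1/2}I=\kappa_{i+1}I .
\]

By \eqref{outliers}, the quadratic form of $A_i$ is at most $T^3\leq\kappa_i^{1/8}$ on the unit vectors of a subspace of codimension at most $r$. Intersecting this subspace with the discarded one shows that at least $d_i-r$ of the $x_a$ are at most $\kappa_i^{-1/8}$. Each of them contributes at least $(\log\kappa_i)/16$ to $2R_i$. Thus
\[
d_i\leq r+32R_i/\log\kappa_i,\qquad \E d_i\leq r+Cm\ell/k .
\]

Let $\mathcal H$ be the event that Steps 1--3 all succeed. Its probability is at least $1-(\ell+3)T^{-4}\geq1-1/T$. Put $Q=Q_\ell$, and let $d_{\rm tot}$ be the total number of discarded dimensions. Then
\begin{equation}\label{discard}
\E(1_{\mathcal H}d_{\rm tot})\leq4r+\ell(r+Cm\ell/k)\leq Cm\log^2T/n .
\end{equation}

\emph{Step 4: regression.} In the fourth batch, form the pairs $(Q'U,\,Y+\zeta)$, with independent $\zeta\sim N_q(0,I)$. On $\mathcal H$, their covariance matrix $B_*$ has the form required by Lemma \ref{lem:kl} with $\kappa=2T^{24}$, and its response block is $\preceq2I$. The lemma gives $\hat\Omega$ with $\hat\Omega_{YY}\succeq I/2$. Define
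\[
\hat b=-\hat\Omega_{UY}\hat\Omega_{YY}^{-1},\qquad\hat\beta=L'Q\hat b .
\]
Let $b_*$ be the population coefficient matrix for the regression of $Y$ on $Q'U$, which is also that of $Y+\zeta$. Put $e=\|(Q'A_*Q)^{1/2}(\hat b-b_*)\|_F^2$. The chain rule for the divergence gives
\[
2\KL(B_*,\hat\Omega^{-1})\geq\tr\{\hat\Omega_{YY}(\hat b-b_*)'Q'A_*Q(\hat b-b_*)\}\geq e/2 ,
\]
so $\E(1_{\mathcal H}e)\leq Cm\log T/n$.

For a new case, $\hat b'Q'U$ equals $\hat\beta'X$ plus independent noise. Its prediction error is therefore at least that of $\hat\beta'X$, which yields
\begin{equation}\label{decomp}
\ME(\hat\beta)\leq e+\tr\{\var(Y\mid Q'U)-\var(Y\mid U)\}+\tr\{\var(Y\mid U)-\var(Y\mid X)\}.
\end{equation}
The first difference of covariance matrices is positive semidefinite, has rank at most $d_{\rm tot}$, and is $\preceq\Sigma_{*YY}\preceq I$. Its trace is at most $d_{\rm tot}$. For the second, write ${\rm cov}(LX,Y)=(A_*-I)^{1/2}G$, where $G'G\preceq\Sigma_{*YY}\preceq I$. That difference equals $G'A_*^{-1}G$, whose trace is at most $2r$ by \eqref{outliers}. With \eqref{discard}, this gives $\E\{1_{\mathcal H}\ME(\hat\beta)\}\leq Cm\log^2T/n$. Markov's inequality proves the first assertion.

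For the second assertion, if $r\geq p$ then $\hat\beta=0$ suffices, because $\ME(0)\leq p$. Otherwise choose $\Gamma\in\cC$ so that $\Gamma_{XX}$ has condition number at most $T^a$. The eigenvalues of $\Gamma_{XX}^{-1}\Sigma_{*XX}$ are then within a factor $T^{2a}$ of each other, and at least one is at most $2$. So $A_*\preceq T^{2a+3}I$. Omit Steps 2 and 3, and use $Q=I$ and $\kappa=2T^{2a+3}$ in Step 4.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pred}}\label{app:pred}
For a positive definite $N$ by $N$ matrix $A$, write $\beta_A=A_{XX}^{-1}A_{XY}$. For two such matrices, define
\[
M(A,B)=(\beta_A-\beta_B)'(A_{XX}+B_{XX})(\beta_A-\beta_B),\qquad P(A,B)=I-\{I+M(A,B)\}^{-1}.
\]
Then $P(A,B)=P(B,A)$ and $0\preceq P(A,B)\preceq I$. The matrix $P(A,B)$ acts as an approximate projection onto the response directions in which the two regressions disagree strongly.

\begin{lem}\label{lem:trace}
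If $\|A_{YY}\|\leq1$ and $\|B_{YY}\|\leq1$, then $\tr P(A,B)\leq90\Lambda(A,B)$.
\end{lem}

\begin{proof}
Write $\Lambda=\Lambda(A,B)$, $J=(I_p,\,0)$ and $R_A=(-\beta_A',\,I_q)'$. Since $JAR_A=0$, every positive definite $F$ satisfies
\begin{equation}\label{betadiff}
\beta_F-\beta_A=F_{XX}^{-1}J(F-A)R_A .
\end{equation}
Obtain $F$ from $B$ by changing to $1$ the eigenvalues of $A^{-1/2}BA^{-1/2}$ that lie outside $[1/2,2]$. Then
\[
{\rm rank}(B-F)\leq9\Lambda,\qquad F\succeq A/2,\qquad \|A^{-1/2}(F-A)A^{-1/2}\|_F^2\leq9\Lambda .
\]
Identity \eqref{betadiff}, applied to the pair $B,F$, gives ${\rm rank}(\beta_B-\beta_F)\leq9\Lambda$. We also have
\[
\|A_{XX}^{1/2}F_{XX}^{-1}A_{XX}^{1/2}\|\leq2,\qquad\|A_{XX}^{-1/2}JA^{1/2}\|=1,\qquad R_A'AR_A\preceq A_{YY}\preceq I .
\]
So \eqref{betadiff} gives $\|A_{XX}^{1/2}(\beta_F-\beta_A)\|_F^2\leq36\Lambda$.

Thus $A_{XX}^{1/2}(\beta_A-\beta_B)$ is the sum of a matrix of rank at most $9\Lambda$ and a matrix of squared Frobenius norm at most $36\Lambda$. By symmetry, so is $B_{XX}^{1/2}(\beta_A-\beta_B)$. Stacking the two gives a matrix $G$ with $G'G=M(A,B)$. If $s_1,s_2,\ldots$ are its singular values, Weyl's inequality gives $\tr P(A,B)=\sum_as_a^2/(1+s_a^2)\leq18\Lambda+72\Lambda$.
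\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
Construct $\cC$ from the first batch. Let $X_1,\ldots,X_{k-1}$ be predictors from the second batch. Put $X_k=\alpha^{-1}(X-\bar X)$, where $X$ is the new predictor and $\alpha=(1+1/n)^{1/2}$. These $k$ vectors are independent $N_p(0,\Sigma_{*XX})$ and are independent of $\cC$. Let $S_X=k^{-1}\sum_iX_iX_i'$ and $\rho_1=1441\rho$.

Call $A\in\cC$ \emph{acceptable} if
\[
\tr\{P(A,B)\beta_A'S_X\beta_A\}\leq\rho_1\qquad\text{for all }B\in\cC .
\]
Choose an acceptable $\hat A$ as a function of $S_X$ and the first batch. Let $w$ be the projection of $\beta_{\hat A}'X_k$ onto the centered ball of radius $T$, and set $\hat y(X)=\bar Y+\alpha w$.

For $B\in\cM$, write $P_B=P(\Sigma_*,B)$ and $E_B=\beta_B-\beta_*$, and define
\[
G_1(B)=\Sigma_{*XX}^{1/2}\beta_*P_B\beta_*'\Sigma_{*XX}^{1/2},\qquad
G_2(B)=\Sigma_{*XX}^{1/2}E_B(I-P_B)E_B'\Sigma_{*XX}^{1/2}.
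\]
By Cramer's rule, both maps have degree at most $CN^2D\leq T^3$, so they are tame. We have $\beta_*'\Sigma_{*XX}\beta_*\preceq I$ and $E_B'\Sigma_{*XX}E_B\preceq M(\Sigma_*,B)$. Hence, for $i=1,2$,
\[
0\preceq G_i(B)\preceq I,\qquad \|G_i(B)\|_F^2\leq\tr G_i(B)\leq\tr P_B .
\]
By Lemmas \ref{lem:cover}(b), \ref{lem:pilot} and \ref{lem:trace}, there is an event $\mathcal H$ of probability at least $1-3T^{-4}$ on which $\Sigma_*\in\cC$ and, for all $B\in\cC$,
\[
\max\left[\tr(P_B\beta_*'S_X\beta_*),\ \tr\{(I-P_B)E_B'S_XE_B\}\right]\leq2\tr P_B+\rho\leq\rho_1 .
\]
On $\mathcal H$, the matrix $\Sigma_*$ is acceptable, so $\hat A$ exists. Comparing $\hat A$ with $\Sigma_*\in\cC$ in the definition of acceptability gives $\tr(P_{\hat A}\beta_{\hat A}'S_X\beta_{\hat A})\leq\rho_1$. Therefore
\begin{align*}
\frac1k\sum_{i=1}^k\|E_{\hat A}'X_i\|^2
&\leq\tr\{(I-P_{\hat A})E_{\hat A}'S_XE_{\hat A}\}+2\tr(P_{\hat A}\beta_*'S_X\beta_*)+2\tr(P_{\hat A}\beta_{\hat A}'S_X\beta_{\hat A})\\
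&\leq5\rho_1 .
\end{align*}
Both $\hat A$ and $\mathcal H$ are invariant under permutations of $X_1,\ldots,X_k$, so $\E(1_{\mathcal H}\|E_{\hat A}'X_k\|^2)\leq5\rho_1$.

Projection onto the ball does not increase the error when $\|\beta_*'X_k\|\leq T$. This condition fails with probability at most $\Pr(\chi_q^2>T^2)\leq T^{-4}$. Since $\|w\|\leq T$ and $\E\|\beta_*'X_k\|^4\leq3q^2$, the exceptional events contribute at most $CqT^{-2}$ to $\E\|w-\beta_*'X_k\|^2$. Finally,
\[
\hat y(X)-\E(Y\mid X)=\alpha(w-\beta_*'X_k)+\{\bar Y-\mu_{*Y}-\beta_*'(\bar X-\mu_{*X})\},
\]
and the term in braces has mean squared norm $\tr\Sigma_{*E}/n\leq m/n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
Let $b=p/s$. Consider the $p$ by $p$ patterns formed as $s$ by $s$ arrays of $b$ by $b$ permutation matrices. Each has $ps$ nonzero positions, and their number lies between $(b/e)^{ps}$ and $b^{ps}$. At most $2^{ps}b^{ps/2}$ patterns share half or more of their positions with a given one. Since $b\geq(2e)^4$, greedy selection gives $M\geq b^{ps/4}$ patterns, any two of which differ in at least $ps$ positions.

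Each pattern is an $s$-regular bipartite graph. \citet{mss15} proved that, for $s\geq2$, the edges of such a graph can be signed so that the signed matrix has norm at most $2(s-1)^{1/2}$. For $s=1$ the norm is $1$. Choose such signs, and multiply by $a$, where
\[
a^2=\frac{\log b}{32(n+n_1)},\qquad n_1=\lceil C_2s\log b\rceil,
\]
and $C_2$ is a large universal constant. This gives $M$ matrices $\eta$ with $\|\eta\|\leq2as^{1/2}\leq1/4$ and $\|\eta-\tilde\eta\|_F^2\geq a^2ps$ for distinct pairs.

With $\Delta=\Sigma_{YY}=I$, we have $\Sigma_{XX}=I+\eta'\eta$ and $\beta=\sum_{j\geq0}(-\eta'\eta)^j\eta'$. Hence
\[
\|\beta-\tilde\beta\|_F\geq\Big\{1-\sum_{j\geq1}(2j+1)16^{-j}\Big\}\|\eta-\tilde\eta\|_F\geq\tfrac34\|\eta-\tilde\eta\|_F .
\]
The matrix $\Sigma_{XX}^{1/2}(\beta-\tilde\beta)$ therefore has squared Frobenius norm at least $a^2ps/2$. Since $\|\beta\|\leq\|\eta\|$, its squared spectral norm is at most $17a^2s$.

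Draw $n_1$ additional cases under $\eta$, with predictors $X_1,\ldots,X_{n_1}$. By Bernstein's inequality and a union bound,
\[
n_1^{-1}\sum_i\|(\beta-\tilde\beta)'X_i\|^2\geq a^2ps/4\qquad\text{for all }\tilde\eta\neq\eta,
\]
except with probability $b^{ps}e^{-cn_1p}\leq0.05$.

Suppose that, under every $\eta$, we had $\mathcal E(\hat y)<a^2ps/160$ with probability at least $3/4$. Given this event, Markov's inequality gives $n_1^{-1}\sum_i\|\hat y(X_i)-\beta'X_i\|^2<a^2ps/16$ with probability at least $0.9$. Minimizing this sum over the $M$ candidates would then identify $\eta$ with probability at least $0.6$.

However, the divergence between two of the distributions of $n+n_1$ cases is
\[
(n+n_1)\|\eta-\tilde\eta\|_F^2/2\leq2(n+n_1)a^2ps\leq(\log M)/4 .
\]
By Fano's inequality, the average probability of correct identification is at most $1/4+\log2/\log M<0.6$, a contradiction. The result follows because $a^2ps\geq c\min\{p,\ m\log b/n\}$.
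\end{proof}

\end{document}
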